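# Clique partitioning of circular arc graphs without the Helly restriction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a graph on $n$ vertices and a cost for each clique, the problem [PCliqW] asks for a cheapest partition of the vertices into cliques. Gijswijt, Jost and Queyranne solved it in time $O(n^3)$ for circular arc graphs and "value-polymatroidal" costs, provided that the arcs of each clique must share a point. We study the problem when all cliques are allowed.

We give an algorithm running in time $n^{O(\log n)}$ for size-defined concave costs, and for max-batch costs with polynomially bounded integer weights. Under the Exponential Time Hypothesis, time $n^{o(\log n)}$ is impossible, even on co-bipartite unit circular arc graphs. This lower bound holds for max-batch costs with such weights and for three size-defined costs: cluster deletion, chromatic entropy of the uniform distribution, and probabilistic cost with a common probability depending on $n$.

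With weights written in binary, the four problems are NP-hard on the same graphs. In particular, max-coloring, probabilistic coloring and weighted minimum entropy coloring are NP-hard on bipartite permutation graphs. For general value-polymatroidal costs, a deterministic algorithm needs exponentially many oracle calls.

**Keywords:** Partition into cliques; Circular arc graphs; Bipartite permutation graphs; Cluster deletion; Max-coloring; Probabilistic coloring; Chromatic entropy; Exponential Time Hypothesis.

## 1 Introduction

Let $G=(V,E)$ be a graph with $n$ vertices and let $f:2^V\to\mathbb R$. The ***cost*** of a partition of $V$ into cliques $K_1,\dots,K_m$ is $\sum_i f(K_i)$. Such a partition is also a coloring of the complement $\overline G$, and we use both languages.

**[PCliqW] Partition into cliques with weights**
INPUT: A graph $G$ and a cost function $f$.
OUTPUT: A partition of $G$ into cliques, of minimum cost.

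Following Gijswijt, Jost and Queyranne [10], call $f$ ***value-polymatroidal*** if it is non-decreasing, $f(\emptyset)=0$, and

$$(1)\qquad f(S+u)-f(S)\le f(T+u)-f(T)\quad\text{whenever } f(S)\ge f(T)\text{ and }u\notin S\cup T.$$

They proved that for such costs, [PCliqW] can be solved on interval graphs in time $O(n^3)$ [10, Theorem 5.1].

A ***circular arc graph*** is the intersection graph of closed arcs of a circle. It is a ***unit*** circular arc graph if the arcs can be chosen of equal length. A clique is ***Helly*** if its arcs have a common point. The algorithm of [10] extends to circular arc graphs if only Helly cliques may be used [10, Corollary 5.4].

One might hope to remove this restriction, since the unrestricted problem is polynomial when all cliques cost 1 [13]. We show that this is impossible under standard assumptions, and we find the running time which takes the place of $O(n^3)$.

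| Cost function | Algorithm for all circular arc graphs | Lower bound for co-bipartite unit circular arc graphs |
|---|---|---|
| size-defined concave | $n^{O(\log n)}$ | no $n^{o(\log n)}$ under ETH |
| max-batch, integer weights at most $n$ | $n^{O(\log n)}$ | no $n^{o(\log n)}$ under ETH |
| max-batch, integer weights at most $W$ | $n^{O(\log W)}$ | NP-hard, weights in binary |
| quadratic or entropy, integer weights of sum $W$ | $W^{O(\log W)}$ | NP-hard, weights in binary |
| probabilistic | | NP-hard, probabilities in binary |
| value-polymatroidal oracle | | $2^{n/2-1}-1$ calls, if deterministic |

Here ETH is the Exponential Time Hypothesis. We only use its consequence that 3-colorability of graphs with $\nu$ vertices cannot be decided in time $2^{o(\nu)}$ [14]. In the algorithms, evaluating $f$ and adding or comparing its values take unit time. We write $[a..b]$ for $\{a,a+1,\dots,b\}$.

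In section 2, we describe the cost functions and earlier work on them. In section 3, we show that for weight-defined concave and max-batch costs, logarithmically many non-Helly cliques suffice. Section 4 contains the algorithm. In section 5, we introduce the graphs used in the lower bounds. These bounds are proved in section 6 for max-batch costs, in section 7 for quadratic, entropy and probabilistic costs, and in section 8 for oracles.

## 2 Examples of cost functions

Let $w$ assign a positive integer weight to each vertex, and put $w(U):=\sum_{u\in U}w(u)$.

**Maximum** The ***max-batch*** cost is $f(U):=\max_{u\in U}w(u)$. For this cost, $W\ge2$ denotes an upper bound on the weights. The associated coloring problem, [max-coloring], is strongly NP-hard on bipartite graphs [9].

The closest predecessor of our results is due to Araújo, Nisse and Pérennes [2]. They showed that the running time $n^{O(\log n)}$ for [max-coloring] on trees is optimal under ETH. Complements of trees are in general not circular arc graphs, so their bound does not apply here. We borrow their idea of fixing colors by geometrically decreasing weights.

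**Weight-defined concave** Let $f(U):=\psi(w(U))$, where $\psi$ is concave and non-decreasing with $\psi(0)=0$. For these costs, $W:=w(V)$. They satisfy (1), because $f(S)\ge f(T)$ implies that $w(S)\ge w(T)$ or that $\psi$ is constant from $w(S)$ on. If $w\equiv1$, the cost is ***size-defined concave***.

Adding a linear function to $\psi$ changes the cost of all partitions by the same amount. In the next two examples we omit the linear term that makes $\psi$ non-decreasing on $[0,W]$.

**Quadratic** Take $\psi(x)=-x^2/2$. For $w\equiv1$, this is [cluster deletion]: delete as few edges as possible so as to leave a disjoint union of cliques. It is NP-hard on chordal graphs [5] and polynomial on interval graphs [10, 15].

**Entropy** Take $\psi(x)=-x\ln x$. The optimal partitions are the minimum entropy colorings of $\overline G$ for the distribution $w/W$ [1]. This coloring problem is NP-hard on weighted interval graphs and on unweighted chordal graphs; see [7].

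**Independent probabilities** The ***probabilistic*** cost is $f(U):=1-\prod_{u\in U}q(u)$, with $q:V\to[0,1]$. It is size-defined concave if $q$ is constant. The coloring problem is NP-hard on split graphs and has an $8/7$-approximation on bipartite graphs [6]. We know of no earlier hardness result on bipartite graphs for this problem or for entropy, when the number of colors is unrestricted.

For approximation algorithms with a bound on the size of the cliques, see [8].

## 3 Greedy partitions

Fix an arc model of $G$ and identify vertices with arcs. A partition $(K_1,\dots,K_m)$ is ***greedy*** if each $K_i$ is a maximal clique of $G-(K_1\cup\dots\cup K_{i-1})$. In a greedy partition,

$$(2)\qquad\text{no arc of }K_i\text{ is contained in an arc of }K_j\text{ with }j>i,$$

since the larger arc could be added to $K_i$.

**Proposition 3.1** *If $K_h$ is a non-Helly clique of a greedy partition, then three points suffice to meet every arc of $K_1\cup\dots\cup K_{h-1}$.*

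**Proof** The arcs of $K_h$ cover the circle. Otherwise they would be pairwise intersecting intervals, and would share a point.

Take $[a,b]\in K_h$. Any point $x$ outside $[a,b]$ lies in an arc of $K_h$. This arc meets $[a,b]$, so it contains $[b,x]$ or $[x,a]$. Let $c$ be the last point of $[b,a]$ such that $[b,c]$ lies in an arc of $K_h$. Then each of $[a,b]$, $[b,c]$, $[c,a]$ lies in an arc of $K_h$. By (2), every arc of an earlier clique contains $a$, $b$ or $c$. □

We use the majorization inequality [11]. Suppose that two non-increasing non-negative sequences have the same sum, and that the partial sums of the first are at least those of the second. Then, for concave $\psi$, the sum of the values of $\psi$ on the first is at most that on the second.

**Proposition 3.2** *For a weight-defined concave or max-batch cost, there is an optimal greedy partition in which every $K_i$ with $i>2+\log_{3/2}(3W)$ is Helly.*

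**Proof** First let $f$ be weight-defined concave. Order the cliques of each optimal partition by non-increasing weight, and choose a partition whose weight sequence is lexicographically largest. Moving a vertex to an earlier clique does not increase the cost, and it increases the sorted sequence lexicographically. So the partition is greedy.

Let $K_h$ be non-Helly, with $h\ge2$. For $i<h$, put $T_i:=w(K_i\cup\dots\cup K_{h-1})$. By Proposition 3.1, this union can be partitioned into at most three cliques. The heaviest of them weighs at least $T_i/3$, and the two heaviest together at least $2T_i/3$. If $w(K_i)<T_i/3$, their weights majorize those of $K_i,\dots,K_{h-1}$ and are lexicographically larger, contrary to our choice. Hence $T_{i+1}\le\frac23T_i$. Since $T_1\le W$ and $T_{h-1}\ge1$, the bound on $h$ follows.

Now let $f$ be max-batch. In an optimal partition, extend a clique containing a heaviest vertex to a maximal clique, and repeat on the remaining vertices. This gives an optimal greedy partition in which $f(K_i)$ is the largest weight in $K_i\cup\dots\cup K_m$. Let $K_h$ be non-Helly and put $T_i:=f(K_i)+\dots+f(K_{h-1})$. Proposition 3.1 and optimality give $T_i\le3f(K_i)$. So again $T_{i+1}\le\frac23T_i$, and $T_1\le3W$. □

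## 4 Partition into cliques in circular arc graphs

Proposition 3.2 does not allow us to enumerate the non-Helly cliques, since each has exponentially many candidates. We build them by sweeping the circle from two opposite points. The fact that a sweep of a circular arc graph meets few distinct neighborhoods goes back to [4]. The additional difficulty is to choose a sweep which splits few of the Helly cliques.

**Theorem 4.1** *Let $G$ be a circular arc graph, and let $f$ be value-polymatroidal with at most $D$ distinct values. Suppose that we are given an integer $h\ge0$ such that some optimal partition is greedy and has $K_i$ Helly for all $i>h$. Then an optimal partition can be computed in time $(nD)^{O(h+1)}$.*

**Proof** We may assume that the $2n$ endpoints are distinct. Place the $i$-th at $2(8n^2i+i^2)$, on a circle whose integer length $\Lambda=O(n^3)$ exceeds twice the last position. Different pairs of endpoints then have different sums modulo $\Lambda$.

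A ***lift*** of an arc is an interval $v=[\ell(v),r(v)]$ of the real line which projects bijectively onto it. Put $s(v):=\ell(v)+r(v)$. Different lifts have different values of $s$.

A ***cell*** is the set of arcs having a lift for which $\ell$, $r$ and $s$ lie in three given intervals, with integer ends in $[-10\Lambda,10\Lambda]$. For example, a single arc, a closed neighborhood $N[u]$, and the set of arcs through an integer point are cells. A set of arcs is ***simple*** if it is a Boolean combination of at most $c_0$ cells, where $c_0$ is a sufficiently large absolute constant. The simple sets can be listed in polynomial time.

Fix an optimal partition as in the statement. A set $X$ ***splits*** $K_i$ if it contains some but not all of its vertices.

**Lemma 4.2** *There is a chain $\emptyset=X_0\subset X_1\subset\dots\subset X_p=V$ of simple sets with the following properties.*

- *i) Each $X_j\setminus X_{j-1}$ is contained in one $K_i$, or is a union of cliques $K_i$ and induces an interval graph.*
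- *ii) Each $X_j$ splits at most $h+6$ of the cliques.*
- *iii) For each $i$, there are simple sets $A_{i0}\supseteq A_{i1}\supseteq\cdots$ such that $K_i\setminus X_j\subseteq A_{ij}$, and $A_{ij}\subseteq N[u]$ for all $u\in K_i\cap X_j$.*

**Proof** Call $K_1,\dots,K_h$ the *head* and the other cliques the *tail*. For each tail clique $K_i$, choose an integer point $z_i$ common to its arcs. By maximality, no arc of a later clique contains $z_i$.

Give $z_i$ rank $i$, give the other integer points of the circle distinct larger ranks, and extend the ranks periodically to $\mathbb Z$. For a tail lift $v$, let $y(v)$ be its point of least rank. The arc belongs to $K_i$ exactly when $y(v)\equiv z_i\pmod\Lambda$.

*A sliding window.* Call an interval with integer ends *short* if it has length at most 1 or lies in a tail lift. Subintervals of short intervals are short. By (2), head lifts are not short.

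For $t\in\mathbb Z$, let $I_t=[a_t,b_t]$ be the longest short interval with $a_t+b_t=t$. The lengths of $I_t$ and $I_{t+1}$ have different parity. If $I_t$ is longer, then $I_{t+1}=[a_t+1,b_t]$. Otherwise $I_t=[a_{t+1},b_{t+1}-1]$. Thus $a_t$ and $b_t$ are non-decreasing, and so is the point $y_t$ of least rank in $I_t$. Define a set of lifts by

$$(3)\qquad L_t:=\{v: r(v)<y_t\}\ \cup\ \{v: y_t\in v,\ s(v)\le t\}.$$

It has two properties.

(a) *A head lift $v$ is in $L_t$ if and only if $s(v)\le t$.* This is the definition when $y_t\in v$. If $r(v)<y_t$, then $r(v)<b_t$. Since $v\not\subseteq I_t$, we also have $\ell(v)<a_t$, so $s(v)<t$. Symmetrically, $\ell(v)>y_t$ implies $s(v)>t$.

(b) *A tail lift $v$ is in $L_t$ if $y(v)<y_t$, and is not in $L_t$ if $y(v)>y_t$.* This is clear when $y_t\notin v$. Suppose that $y_t\in v$ and $y(v)<y_t$. The rank of $y(v)$ is smaller than that of $y_t$, so $y(v)\notin I_t$ and $\ell(v)<a_t$. Since $v\subseteq I_{s(v)}$, we get $s(v)<t$. The other case is symmetric.

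By (a) and (b), and by (3) when $y(v)=y_{t-1}=y_t$, we have $L_{t-1}\subseteq L_t$. Also, $L_{t+2\Lambda}$ is the translate of $L_t$ by $\Lambda$. Hence each arc has exactly one lift in $L_{2\Lambda}\setminus L_0$. We identify the arc with this lift, which lies in $[-2\Lambda,3\Lambda]$.

*The chain.* Consider $\Delta_t:=L_t\setminus L_{t-1}$. By (a) and (b), it divides into at most four *pieces*:

- at most one head lift;
- its tail lifts with $y(v)=y_{t-1}$;
- its other tail lifts with $y(v)=y_t$;
- all tail lifts with $y_{t-1}<y(v)<y_t$.

Each of the first three pieces lies in one clique, and the last is a union of cliques. The points strictly between $y_{t-1}$ and $y_t$ belong to both windows, so they have larger rank than both $y_{t-1}$ and $y_t$. The last piece therefore consists exactly of the lifts lying strictly between these two points, and it induces an interval graph.

The second and third pieces are distinguished by whether a lift contains the point of smaller rank among $y_{t-1}$ and $y_t$. So every piece is described by a bounded number of comparisons of $\ell,r,s$ with integers.

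In round $t=1,\dots,\Lambda$, add the non-empty pieces of $\Delta_t$ and of $\Delta_{\Lambda+t}$, one at a time. This defines the chain and gives i). A set $X_j$ reached in round $t$ is the union of $L_{t-1}\setminus L_0$, of $L_{\Lambda+t-1}\setminus L_\Lambda$, and of at most eight pieces. It is therefore simple. By (b), it can split a tail clique $K_i$ only if $z_i$ is congruent to one of
$$y_0,\quad y_\Lambda,\quad y_{t-1},\quad y_t,\quad y_{\Lambda+t-1},\quad y_{\Lambda+t}.$$
This gives ii).

*The sets $A_{ij}$.* For a tail clique, take the set of arcs through $z_i$. For a head clique, take $A_{i0}=V$. If $X_j$ is reached in round $t$, let $A_{ij}$ consist of the arcs $v$ which meet all of $K_i\cap X_j$ and have a lift with
$$s(v)\in[t,\Lambda]\cup[\Lambda+t,2\Lambda].$$
By (a), the inclusions in iii) hold. It remains to show that $A_{ij}$ is simple.

Two arcs meet exactly when the circular distance between their midpoints is at most the sum of their half-lengths. For lifts with $0\le s(v)-s(u)\le\Lambda$, this condition reads $\ell(v)\le r(u)$.

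The arcs $u\in K_i\cap X_j$ form two groups, with $s(u)\in[1,t]$ and with $s(u)\in[\Lambda+1,\Lambda+t]$. Let $u$ be in the first group. If $s(v)\in[t,\Lambda]$, the arcs meet exactly when $\ell(v)\le r(u)$. If $s(v)\in[\Lambda+t,2\Lambda]$, they meet exactly when $\ell(u)\le r(v)-\Lambda$. So it suffices to test the member of the group with least $r$ and the one with greatest $\ell$. The same holds for the second group. Hence $A_{ij}$ is a union of two cells, intersected with at most four closed neighborhoods. □

We now describe the dynamic program. A *partial solution* is a partition of a simple set $X$ into cliques, at most $h+6$ of which are declared *open*. Each open clique $C$ carries a simple set $A(C)\subseteq\bigcap_{u\in C}N[u]$. The *signature* of the partial solution consists of $X$ and the list of pairs $(f(C),A(C))$ for the open cliques. There are $(nD)^{O(h+1)}$ signatures.

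A transition chooses a simple set $X'\supsetneq X$, puts $Y:=X'\setminus X$, and does one of the following:

- if $G[Y]$ is an interval graph, it appends an optimal partition of $G[Y]$, computed by [10, Theorem 5.1];
- if $Y$ is a clique, it starts a new open clique $Y$, or adds $Y$ to an open clique $C$ with $Y\subseteq A(C)$.

It may then close open cliques and shrink the sets $A(C)$. If the clique receiving $Y$ stays open, its set is chosen inside $\bigcap_{u\in Y}N[u]$. The result must be a partial solution.

Suppose that $C,C'\subseteq X$ and $f(C)=f(C')$. Applying (1) in both directions, one vertex at a time, gives $f(C\cup Y)=f(C'\cup Y)$. So the signature determines the possible transitions, the cost they add, and the signatures they produce. It is therefore enough to keep one cheapest partial solution per signature, in order of increasing $|X|$.

Every partial solution with $X=V$ is a partition of $G$ into cliques. By Lemma 4.2, some sequence of transitions produces an optimal one. There are $n^{O(h+1)}$ transitions per signature. This completes the proof of Theorem 4.1. □

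**Corollary 4.3** *On circular arc graphs, [PCliqW] can be solved in time $W^{O(\log W)}$ for weight-defined concave costs, and in time $n^{O(\log W)}$ for max-batch costs. In particular, time $n^{O(\log n)}$ suffices for size-defined concave costs.*

**Proof** Use Proposition 3.2. In the first case, $n\le W$ and $D\le W+1$. In the second, $D\le n+1$. □

## 5 Row graphs

From now on we color $H=\overline G$. A ***row graph*** is a graph whose vertices have an integer *row* and a rational *position*, and whose edges are the pairs $uv$ with

$$(4)\qquad \operatorname{row}(v)=\operatorname{row}(u)+1\quad\text{and}\quad\operatorname{pos}(u)\le\operatorname{pos}(v).$$

This is the pattern of the universal bipartite permutation graphs of [16]. Row graphs are bipartite. They are closed under disjoint union (leave an empty row between the parts) and under duplication of a vertex.

**Proposition 5.1** *The complement of a row graph is a unit circular arc graph.*

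**Proof** Assume that the rows lie in $[1..L]$ and the positions in $[0,1/2)$. Let $\eta\in(0,1/2)$ be smaller than every positive difference of positions, and let $R:=L+3$. On a circle of length $2R$, give $v$ the arc of length $R-1-\eta$ starting at $(R-1)\operatorname{row}(v)+\operatorname{pos}(v)$.

Two arcs are disjoint exactly when the difference of their starting points is at distance less than $1+\eta$ from $R$, modulo $2R$. Let $g=\operatorname{row}(v)-\operatorname{row}(u)\ge0$ and $x=\operatorname{pos}(v)-\operatorname{pos}(u)$. For even $g$, this distance exceeds 3. For odd $g$, it equals $g-x$. So the arcs are disjoint exactly when $g=1$ and $x\ge0$. □

A bipartite graph is a permutation graph if and only if its complement is a proper circular arc graph [12]. So row graphs are bipartite permutation graphs.

**Pins and tokens** Our gadgets are induced subgraphs of the following row graph, with parameters $k\ge3$ and $T\ge0$.

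- For $c\in[1..k]$ and $j\in[c-k..k]$, the ***pin*** $\langle j,c\rangle$ has row $j$ and position $c-j$. Its ***level*** is $c$.
- For $j\in[1..k]$ and $s\in[1..T]$, the ***token*** $(j,s)$ has row $j$ and position $s/(T+1)-1$.

By (4), the edges are as follows:

$$(5)\qquad\begin{aligned}
\langle j,c\rangle&\sim\langle j+1,c'\rangle&&\text{for }c<c',\\
(j,s)&\sim(j+1,s')&&\text{for }s\le s',\\
(j,s)&\sim\langle j-1,c\rangle&&\text{for }c\le j-2,\\
(j,s)&\sim\langle j+1,c\rangle&&\text{for }c\ge j+1.
\end{aligned}$$

Each gadget will have the property

$$(6)\qquad\text{if }\langle j,c'\rangle\text{ is present and }c<c',\text{ then its neighbor }\langle j-1,c\rangle\text{ is present.}$$

In a disjoint union of gadgets, $P_c$ denotes the set of all pins of level $c$. It is a stable set. The pins play the role of the binomial trees of [2], but a gadget has only $O(k^2)$ of them. This is what makes NP-hardness possible.

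We reduce from the following problem.

**[CSP] Binary constraint satisfaction**
INPUT: Integers $d,N\ge2$ and non-empty relations $R_{ij}\subseteq[0..N-1]^2$ for $1\le i<j\le d$.
OUTPUT: Are there $a_1,\dots,a_d$ with $(a_i,a_j)\in R_{ij}$ for all $i<j$?

**Proposition 5.2** *[CSP] is NP-hard for $N=3$. Under ETH, it cannot be solved in time $2^{o(d^2)}$ for $N=3^d$.*

**Proof** The first case contains 3-colorability. For the second, divide a graph with $d^2$ vertices into $d$ groups of size $d$. The values are the assignments of three colors to a group, and $R_{ij}$ consists of the pairs which properly color the union of groups $i$ and $j$. If some $R_{ij}$ is empty, the graph is not 3-colorable. □

## 6 Max-batch costs

**Theorem 6.1** *[PCliqW] with max-batch costs and weights in binary is NP-hard on co-bipartite unit circular arc graphs. Under ETH, it cannot be solved on these graphs in time $n^{o(\log n)}$, even if the weights lie in $[1..n]$.*

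**Proof** Take an instance of [CSP] and put $k:=2d+4$. Pins of level $c$ get weight $p_c:=dN2^{k-c}$. As in [2], a variable is encoded by the amounts by which two color classes exceed their least possible cost.

A *clause* is a condition on integers $x_1,\dots,x_k$ of the form
$$x_{c_1}\ge b_1\quad\text{or}\quad\dots\quad\text{or}\quad x_{c_l}\ge b_l,$$
with $l\le4$, $c_1>\dots>c_l\ge5$ and $b_j\in[1..N]$. Write $x_i^+:=x_{2i+3}$ and $x_i^-:=x_{2i+4}$. We take the following clauses:

- "$x_i^+\ge a$ or $x_i^-\ge N-a$", for all $i$ and all $a\in[1..N-1]$;
- "$x_i^+\ge a+1$ or $x_i^-\ge N-a$ or $x_j^+\ge b+1$ or $x_j^-\ge N-b$", for all $i<j$ and all $(a,b)\in[0..N-1]^2\setminus R_{ij}$.

For non-negative integers, the first family is equivalent to $x_i^++x_i^-\ge N-1$ for all $i$. When these are equalities, the second family says that $(x_i^+,x_j^+)\in R_{ij}$. So the instance is satisfiable if and only if the clauses have a non-negative integer solution with $\sum_cx_c\le d(N-1)$.

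The gadget of a clause has $T=1$. It contains:

- all pins in rows at most 1;
- in row $j+1$, for $j\in[1..l]$, the pins of level less than $c_j$;
- for $j\in[1..l]$, the token $t_j:=(j,1)$, of weight $p_{c_j}+b_j\le p_4$;
- the token $t_{l+1}:=(l+1,1)$, of weight $p_l$.

Property (6) holds because the $c_j$ decrease. Let $H$ be the disjoint union of these gadgets. We claim that the instance is satisfiable if and only if $H$ has a coloring of cost at most $\sum_cp_c+d(N-1)$.

Given a solution $x$, give $P_c$ color $c$. In each gadget, choose $j$ with $x_{c_j}\ge b_j$. Give $t_j$ color $c_j$, and give $t_i$ color $i$ for $i<j$ and color $i-1$ for $i>j$. By (5), this is a coloring, and class $c$ costs at most $p_c+x_c$.

Conversely, consider a coloring within the bound. Suppose that each of $P_1,\dots,P_{c-1}$ lies in one class. By (6), these classes are distinct and avoid $P_c$. If $P_c$ met two classes, the cost would be at least
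$$p_1+\dots+p_{c-1}+2p_c=\sum_{c'}p_{c'}+dN,$$
which is too much. By induction, each $P_c$ lies in one class, which we call color $c$. There is no other class, since all weights are at least $dN$. Write the cost of class $c$ as $p_c+x_c$. Then $x\ge0$ and $\sum_cx_c\le d(N-1)$, so $p_c+x_c<p_{c-1}$ for $c\ge2$.

Suppose that $x$ violates a clause. In its gadget, $t_j$ is too heavy for every color $c\ge c_j$, for each $j\le l$. By (5), it has color $j-1$ or $j$. Hence $t_1$ has color 1, $t_2$ has color 2, and so on up to $t_l$. But $t_{l+1}$ is too heavy for the colors above $l$, and it is adjacent to $t_l$ and to pins of all levels below $l$. This contradiction proves the claim.

For $N=3$, the reduction is polynomial. For $N=3^d$, the number of vertices and the weights are $2^{O(d)}$. Duplicating vertices until $n$ exceeds all weights does not change the optimum. Now apply Propositions 5.1 and 5.2. □

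## 7 Quadratic, entropy and probabilistic costs

**Theorem 7.1** *For each of the quadratic, entropy and probabilistic costs, with weights or probabilities in binary, [PCliqW] is NP-hard on co-bipartite unit circular arc graphs. Under ETH, it cannot be solved on these graphs in time $n^{o(\log n)}$, even if $w\equiv1$ in the first two cases and $q\equiv1-n^{-3}$ in the third.*

**Proof** Let $\psi(x)$ be $-x^2/2$ or $-x\ln x$. The probabilistic case is deduced at the end. Multiplying all weights by a positive constant preserves the optimal partitions, so we may use rational weights.

Take an instance of [CSP] and put $k:=3d$. For each pair $e=ij$, take a gadget with $T=T_e:=|R_e|-1$. It contains all tokens, and all pins except $\langle2,k\rangle$. Property (6) holds. Let $H$ be the disjoint union of these gadgets.

Suppose that each $P_c$ has color $c$. By (5), the only colors in $[1..k]$ available to a token in row $j$ are $j-1$ and $j$, where color 0 means color $k$. For $\tau\in[0..T]$, a gadget is in ***state*** $\tau$ if $(j,s)$ has color $j-1$ for $s\le\tau$ and color $j$ for $s>\tau$. Each state is a proper coloring. A coloring of $H$ is ***standard*** if each $P_c$ has color $c$ and each gadget is in some state.

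The state of gadget $e$ will select a pair of $R_e$. We choose weights on three scales. The first fixes the colors of the pins, the second forces a standard coloring, and the third makes the selected pairs agree.

Let $M:=1000$. Let $w_0$ be $M^{k-c}$ on $P_c$ and 0 on the tokens. Put $W_c:=w_0(P_c)$ and $F_0:=\sum_c\psi(W_c)$. The number of pins of level $c$ in a gadget is non-increasing in $c$ and lies in $[k..2k]$. Hence $M\le W_c/W_{c+1}\le2M$.

**Lemma 7.2** *For the weights $w_0$, every coloring of the pins other than $(P_1,\dots,P_k)$ costs at least $F_0+1/40$.*

**Proof** Let $K$ be a non-empty stable set of pins. Put $x:=w_0(K)\ge1$, $a_c:=w_0(K\cap P_c)$ and
$$E(K):=\sum_ca_c\ln(W_c/x).$$
Clearly $E(P_c)=0$. We show that $E(K)\ge1/20$ for every other $K$.

If $x\le W_k/10$, then $E(K)\ge x\ln10\geq 1$. Otherwise, let $c$ be the first level with $x>W_c/10$. Then $x\le2MW_c$. Put
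$$u:=\sum_{c'<c}a_{c'},\qquad b:=\sum_{c'>c}a_{c'},\qquad\eta:=W_c-a_c.$$
By (6), the pins of $K\cap P_{c+t}$ have distinct neighbors in $P_c\setminus K$. So $a_{c+t}\le M^{-t}\eta$ for $t\ge1$, and $b\le\eta/999$. We bound the contributions to $E(K)$ separately.

- The levels before $c$ contribute at least $u\ln10\ge2u$.
- Level $c$ contributes at least $a_c(1-x/W_c)\ge a_c(\eta-b)/W_c-u$.
- The levels after $c$ contribute at least $-\eta\sum_{t\ge1}M^{-t}(t+1)\ln(2M)\ge-\eta/50$.

If $\eta=0$, then $b=0$, and $K\ne P_c$ gives $E(K)\ge u\ge1$. If $\eta>0$, then $\eta\ge1$. Since $0\le\eta-b\le W_c$ and $u+a_c=x-b$, we obtain
$$E(K)\ \ge\ \frac{x-b}{W_c}(\eta-b)-\frac\eta{50}\ \ge\ \Big(\frac1{10}-\frac1{999}\Big)\frac{998}{999}\,\eta-\frac\eta{50}\ \ge\ \frac1{20}.$$

The cost of a coloring, minus $F_0$, is the sum over its classes of $\psi(x)-\sum_ca_c\psi(W_c)/W_c$. For entropy, this term equals $E(K)$. For the quadratic cost, it equals $\frac12\sum_ca_c(W_c-x)$, which is at least $\frac x2E(K)$. □

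Put $B:=\max\{1000,\ N,\ |V(H)|,\ 2w_0(V(H))\}$, so that $B\le2^{O(d)}N^2$. Note that $B$ also bounds $k+1$ and the number of gadgets. Both choices of $\psi$ satisfy

$$(7)\qquad\begin{aligned}
&|\psi'|\le B\ \text{ and }\ -1\le\psi''\le-1/B&&\text{on }[1,B],\\
&1\le\psi'(x)-\psi'(y)\le B&&\text{if }x\ge1\text{ and }3x\le y\le B,\\
&|\psi(x)-\psi(y)|\le B\sqrt{|x-y|}&&\text{if }x,y\in[0,B]\text{ and }|x-y|\le1.
\end{aligned}$$

Set $\omega:=B^{-7}$, $\beta:=B^{-12}$, $\sigma:=B^{-15}$ and $\delta:=B^{-35}$.

*Encoding the values.* Variable $i$ owns the levels $3i-2$, $3i-1$, $3i$. For small $z\in\mathbb R^3$, let
$$\Phi_i(z):=\sum_{t=1}^3\big(\psi(W_{3i-3+t}+z_t)-\psi(W_{3i-3+t})\big).$$
We represent the values of the variable by points close to the strictly convex curve given by $\Phi_i=0$ and $z_1+z_2+z_3=0$. As in Behrend's construction [3], an average of distinct points will leave the curve.

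For $a\in[0..N-1]$, consider $\varphi(u):=\Phi_i(-a\sigma,\ a\sigma+u,\ -u)$ on $[0,B^2\sigma]$. By (7), we have $0\le\varphi(0)\le B^2\sigma$ and $-B\le\varphi'\le-1$. So $\varphi$ has a zero. Bisection, with $\varphi$ evaluated to within $\delta$, finds a multiple $u$ of $\delta$ such that the point $z^{i,a}:=(-a\sigma,\ a\sigma+u,\ -u)$ satisfies

$$(8)\qquad|\Phi_i(z^{i,a})|\le2B\delta.$$

This takes time polynomial in $\log B$.

For $e=ij$, number the pairs of $R_e$ from 0 to $T_e$. If pair number $\tau$ is $(a,b)$, let $\rho^{e,\tau}\in\mathbb R^k$ equal $z^{i,a}/(d-1)$ on the levels of $i$, $z^{j,b}/(d-1)$ on the levels of $j$, and 0 elsewhere. Its entries sum to 0 and have absolute value at most $\beta$.

*The weights.* In gadget $e$, give the tokens the weights

$$(9)\qquad w(j,s):=\omega+\sum_{c<j}\big(\rho^{e,s}_c-\rho^{e,s-1}_c\big).$$

Each is within $2B\beta$ of $\omega$. The pins keep their weights $w_0$, except that we add $\rho^{e,0}_c-\sum_sw(c,s)$ to the weight of $\langle0,c\rangle$. All weights are positive, and $|w(v)-w_0(v)|\le2B\omega$ for every $v$.

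When the state passes from $s-1$ to $s$, color $c$ loses $(c,s)$ and gains $(c+1,s)$, with row $k+1$ read as row 1. By (9), its weight changes by $\rho^{e,s}_c-\rho^{e,s-1}_c$. For $c=k$, this uses the zero sums. Hence, in the standard coloring with states $\tau_e$,

$$(10)\qquad\text{color }c\text{ has weight }\ W_c+\sum_e\rho^{e,\tau_e}_c.$$

**Lemma 7.3** *For the weights $w$, every optimal coloring of $H$ is standard, up to the names of the colors.*

**Proof** Change the weights from $w_0$ to $w$, one vertex at a time. By (7), the cost of any coloring changes by at most $B^2\sqrt{2B\omega}<1/80$. Standard colorings cost $F_0$ under $w_0$. So, by Lemma 7.2, an optimal coloring has distinct classes $C_c\supseteq P_c$ for $c\in[1..k]$. Any further class consists of tokens.

For $c\le k$, let $g_c$ be the number of tokens in $C_c$ minus $\sum_eT_e$. Let $g_{k+1}\ge0$ be the number of tokens in further classes. These $k+1$ numbers sum to 0.

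For $c<k$, the tokens of $C_c$ lie in rows $c$ and $c+1$. In each gadget, $C_c$ contains at most one end of each edge $(c,s)(c+1,s)$. So $g_c\le0$ for $c<k$. It follows that $J_c:=g_1+\dots+g_c\le0$ for all $c\le k$.

Write $w(C_c)=W_c+\xi_c$, and let $\xi_{k+1}$ be the total weight of the further classes. For all $c\le k+1$,
$$|\xi_c-\omega g_c|\le5B^2\beta\qquad\text{and}\qquad|\xi_c|\le2B\omega.$$
Put $\lambda_c:=\psi'(W_c)$ for $c\le k$, and $\lambda_{k+1}:=\psi'(1)$. By (7), $\lambda_{c+1}-\lambda_c\ge1$. By Taylor's formula, the cost of $C_c$ differs from $\psi(W_c)+\lambda_c\xi_c$ by at most $\xi_c^2/2$. The further classes cost at least $\lambda_{k+1}\xi_{k+1}$, since $\psi(x)\ge x\psi'(1)$ on $[0,1]$. The total cost is therefore at least
$$F_0+\omega\sum_{c=1}^{k+1}\lambda_cg_c-\varepsilon\ =\ F_0+\omega\sum_{c=1}^k(\lambda_{c+1}-\lambda_c)(-J_c)-\varepsilon,$$
where $\varepsilon:=5B^4\beta+2B^3\omega^2<\omega/2$. By the same estimates, a standard coloring costs at most $F_0+\varepsilon$. The $J_c$ are non-positive integers, so optimality forces them all to vanish. Thus all $g_c$ vanish.

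There is then no further class. Moreover, in each gadget and for each $c<k$, the class $C_c$ contains exactly one of $(c,s)$ and $(c+1,s)$ for every $s$. If it contains $(c,s)$, then by (5) it contains no $(c+1,s')$ with $s'\ge s$. So there is a threshold $\tau_c$ such that $C_c$ contains the tokens $(c,s)$ with $s>\tau_c$ and the tokens $(c+1,s)$ with $s\le\tau_c$.

For $2\le j<k$, the tokens of row $j$ are partitioned between $C_{j-1}$ and $C_j$, so $\tau_{j-1}=\tau_j$. The remaining tokens have color $k$, and the gadget is in state $\tau_1$. □

*Consistency.* In a standard coloring, variable $i$ receives one value from each of its $d-1$ gadgets. Call the coloring *consistent* if these values agree for every $i$. A consistent coloring exists if and only if the instance is satisfiable.

Let $\bar z^i$ be the average of the $d-1$ points $z^{i,a}$ received by variable $i$. By (10), the coloring costs $F_0+\sum_i\Phi_i(\bar z^i)$. By (8), a consistent coloring costs at most $F_0+2B^2\delta$.

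By (7), the function $\Phi_i(z)+\|z\|^2/(2B)$ is concave. Hence $\Phi_i(\bar z^i)$ is at least $-2B\delta$ plus $1/(2B)$ times the mean squared distance of these points from $\bar z^i$. If two of the values differ, their points are at least $\sigma$ apart, and this mean is at least $\sigma^2/(2B)$. So an inconsistent standard coloring costs at least
$$F_0-2B^2\delta+\frac{\sigma^2}{4B^2}\ >\ F_0+2B^2\delta.$$
Together with Lemma 7.3, this shows that the instance is satisfiable if and only if an optimal coloring is consistent. The latter can be read off from the coloring.

*Size of the instance.* After multiplication by $(d-1)/\delta$, the weights are integers of sum $W\le B^{37}$. For $N=3$, they have $O(d)$ bits and the reduction is polynomial. This proves NP-hardness.

For $N=3^d$, replace each vertex $v$ by $w(v)$ copies of weight 1. We get a row graph with $n=2^{O(d)}$ vertices. In an optimal coloring of this graph, treat each $v$ in turn, moving all its copies to the largest class which contains one of them. By concavity, the cost does not increase, and we obtain an optimal coloring of $(H,w)$. The lower bound now follows from Propositions 5.1 and 5.2.

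*Probabilistic costs.* Given integer weights of sum $W$, let $\gamma:=W^{-3}$ and $q(v):=1-\gamma w(v)$. Let $Q(K):=\sum_{\{u,v\}\subseteq K}w(u)w(v)$, the sum being over pairs of distinct vertices. By the Bonferroni inequalities,
$$0\ \le\ f(K)-\gamma w(K)+\gamma^2Q(K)\ \le\ \gamma^3w(K)^3/6.$$
Over a partition, these errors add up to at most $\gamma^2/6$. So an optimal partition maximizes the integer
$$\sum_KQ(K)=\tfrac12\sum_Kw(K)^2-\tfrac12\sum_vw(v)^2,$$
and is optimal for the quadratic cost. Both assertions carry over. This completes the proof of Theorem 7.1. □

Row graphs are bipartite permutation graphs, and complements of permutation graphs are permutation graphs. We therefore obtain:

**Corollary 7.4** *With weights or probabilities in binary, max-coloring, probabilistic coloring and minimum entropy coloring are NP-hard on bipartite permutation graphs. Under ETH, [cluster deletion] has no $n^{o(\log n)}$ algorithm on co-bipartite permutation graphs.*

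## 8 General value-polymatroidal costs

The bound of Theorem 4.1 depends on the number of values of $f$. This dependence cannot be dropped, even for $h=2$.

**Theorem 8.1** *For every even $n$, there is a co-bipartite unit circular arc graph with $n$ vertices on which any deterministic algorithm solving [PCliqW] for all value-polymatroidal costs needs at least $2^{n/2-1}-1$ oracle calls.*

**Proof** Let $\overline G$ be a perfect matching on $[1..n]$, which is a row graph. Put $\delta:=2^{-n-3}$. For an injective function $\kappa:2^V\to[0..2^{n+1}-1]$ with $\kappa(\emptyset)=0$, define
$$g(S):=\delta^{|S|+1}\kappa(S),\qquad f(S):=|S|(2n-|S|)+g(S).$$
We have $0\le g(S)<\delta^{|S|}/4$, so larger sets have larger values of $f$.

To check (1), let $S\ne T$ with $f(S)\ge f(T)$. If $|S|>|T|$, the first term of $f$ satisfies (1) with slack at least 2, which exceeds the effect of $g$. If $|S|=|T|$, then $g(S)-g(T)\ge\delta^{|S|+1}>g(S+u)$, which gives (1). So $f$ is value-polymatroidal.

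Cliques have at most $n/2$ vertices, and $g$ contributes less than 1 to the cost of a partition. An optimal partition is therefore one of the $2^{n/2-1}$ partitions into two cliques. For $\kappa(S)=\sum_{v\in S}2^v$, they all have the same cost.

Suppose that the algorithm makes fewer than $2^{n/2-1}-1$ calls on this input. Then some such partition $(K,V\setminus K)$ differs from its output and has neither class queried. Decrease $\kappa(K)$ by 1. The function $\kappa$ remains injective and the algorithm gives the same output, but $(K,V\setminus K)$ is now the only optimum. □

## 9 Conclusion and extension

The Helly restriction in [10, Corollary 5.4] cannot be removed. For size-defined concave costs and for max-batch costs with polynomially bounded weights, removing it raises the complexity to $n^{\Theta(\log n)}$, assuming ETH. By Corollary 4.3, these cases are not NP-hard unless all of NP can be solved in quasi-polynomial time.

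Our lower bounds concern exact solutions and particular cost functions. Some size-defined concave costs remain easy, for instance $\psi(x)=\min\{1,x\}$ [13]. We leave open the classification of the fixed functions $\psi$ for which [PCliqW] is polynomial on circular arc graphs.
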